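# Tie-Breaking and Phase Locking in Large Population Age-of-Information Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a base station that serves $N$ linear plants with at most $\alpha N$ transmissions per slot, each erased independently with probability $p$. A standard design solves the problem with an averaged capacity constraint and then breaks ties among the agents whose ages have reached their thresholds. We ask whether the choice of tie-breaking rule matters as $N\to\infty$, and show that it can decide asymptotic optimality. Throughout, $\alpha$ is fixed and the costs satisfy a growth condition which, for finitely many plant types, is necessary for finite cost. For each fixed $p>0$, maximum-age tie-breaking exceeds the relaxed optimum by $\Theta(N^{-1/2})$. For $p=0$, it can lock into a cycle whose cost is an arbitrarily large multiple of the optimum, and one two-type instance defeats every strict priority order on types and ages. An entropy argument shows that treating simultaneous requests symmetrically keeps the average backlog sublinear in $N$. Serving the most overdue requests first, with uniformly random ties, has optimality gap $\mathcal O(N^{-1/2})$, uniformly down to $p=0$.

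## I. Introduction

When many feedback loops share a wireless downlink, only a fraction of them can receive a measurement in each slot. Choosing that fraction is a restless bandit problem. It becomes tractable if the capacity limit is imposed only on average, since each agent then requests an update whenever its age of information (AoI) reaches a threshold. To restore the hard limit, the base station (BS) needs a rule for the slots with too many requests.

Aggarwal, Zaman, Bastopcu and Başar [1] proposed serving the requests with the largest ages. They call this the maximum-age tie-breaking protocol (MATB-P), and state that it approaches optimality exponentially fast, both without erasures [1, Theorem 2] and with them [1, Theorem 4]. Their analysis evaluates overloads along the trajectories of the relaxed policy. However, postponing a request also moves all later requests of that agent, so the rule determines which requests collide in the future. We ask which rules remove these collisions and which rules perpetuate them.

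In the literature, truncated threshold policies appear in [2]–[4]. In particular, [2] states an $\mathcal O(N^{-1/2})$ gap for uniform tie-breaking at $p=0$, under a bound on the instability of the plants. Random selection on a single channel is studied through a fluid limit in [5]. For general restless bandits, random tie-breaking can fail [6]. Gaps of order $N^{-1/2}$ are achieved by simulating virtual arms [6] or ordering the arms by identity [7], [8], and exponentially small gaps by a two-set policy [9]. These results assume finite state spaces and synchronization or aperiodicity. Here the costs grow exponentially on an infinite state space, and fixed-threshold agents are periodic when $p=0$. Our use of entropy follows an idea of Bramson [10] for fluid models of first-in-first-out networks. That priorities can waste capacity in closed queueing networks was shown in [11].

The contributions of this paper are as follows. The asymptotic bounds assume a fixed capacity ratio and the growth condition in Assumption 1.

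1. We bound the backlog, at every $N$, under every rule that treats simultaneous requests symmetrically. We deduce that a maximum-overdue protocol has gap $\mathcal O(N^{-1/2})$, uniformly in $p$ down to $p=0$. All plants may be different, and no aperiodicity or attractor assumption is needed.
2. For fixed $p>0$, we prove that MATB-P is asymptotically optimal and that its gap to the relaxed optimum is $\Theta(N^{-1/2})$. No tie-breaking rule improves this order.
3. For $p=0$, we show that MATB-P can lose an unbounded factor, which disproves [1, Theorem 2]. We also give one instance on which every strict priority rule fails.

We treat only the scheduling layer of [1]. Sec. II formulates the problem, and Sec. III bounds the backlog. Sec. IV bounds the costs, and Sec. V treats phase locking. Sec. VI gives the common counterexample for priority rules, and Sec. VII concludes. Four appendices contain the longer proofs.

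**Notations:** We set $s:=1-p$. For a process $X$, let
$$\langle X\rangle:=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[X_k],\qquad \|X\|:=\langle X^2\rangle^{1/2}.$$
On bounded processes, $\langle\cdot\rangle$ is subadditive and unchanged when a summand is shifted in time, and $\|\cdot\|$ is a seminorm. Convolution is $(g*X)_k:=\sum_{j\ge0}g(j)X_{k-j}$.

## II. Problem Formulation

Agent $i$ has system matrix $A_i$, noise covariance $C_{W^i}>0$, and age $\tau^i_k$ in slot $k$. The initial ages are arbitrary nonnegative integers. We write $\zeta^i_k=1$ if the BS attempts a transmission to agent $i$, and $\zeta^i_k=0$ otherwise. Attempts are erased with probability $p\in[0,1)$, independently across agents and slots. After a delivery, $\tau^i_{k+1}=0$; otherwise the age increases by one. The weighted AoI cost of [1] is
$$c_i(\tau):=\tau\sum_{\ell=0}^{\tau-1}tr\big((A_i^{\ell})^\top A_i^{\ell}C_{W^i}\big),\qquad J(\gamma):=\frac1N\Big\langle\sum_i c_i(\tau^i)\Big\rangle .$$

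**Problem 1.** Minimize $J(\gamma)$ over causal policies with $\sum_i\zeta^i_k\le\mathcal C$ for all $k$, where $\mathcal C<N$ is a positive integer.

**Problem 2.** Minimize $J(\gamma)$ over causal policies with $\langle\sum_i\zeta^i\rangle\le\mathcal C$.

We denote the optimal values by $J^*$ and $J_R$, so that $J_R\le J^*$.

**Assumption 1.** There are constants $\alpha\in(0,1)$, $M$, $r>1$ and $\bar p<1/r$ such that $\mathcal C=\alpha N$, $p\le\bar p$, $c_i(1)\ge1/M$, and $c_i(\tau)\le Mr^\tau$ for all $i,\tau$.

Unless stated otherwise, constants in $\mathcal O(\cdot)$ depend only on $(\alpha,M,r,\bar p)$. For finitely many types, suitable $M,r,\bar p$ exist whenever $p\rho(A_i)^2<1$ for all $i$, where $\rho$ is the spectral radius. This condition is necessary for finite cost, because every policy has $\mathbb P(\tau^i_k\ge k)\ge p^k$.

### A. The Relaxed Policy

Define
$$v_i(\tau):=\sum_{j\ge0}p^jc_i(\tau+j),\qquad H_i(\kappa):=\sum_{\tau<\kappa}c_i(\tau)+v_i(\kappa).$$
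At price $\lambda$ per attempt, the threshold $\kappa$ has average cost $(sH_i(\kappa)+\lambda)/(1+s\kappa)$. The thresholds $\kappa$ and $\kappa+1$ tie at the price
$$\Lambda_i(\kappa):=s\big[(1+s\kappa)v_i(\kappa+1)-H_i(\kappa)\big].$$
Set $\Lambda_i(-1):=0$. We use the known Lagrangian solution of Problem 2 ([1, Sec. III], [12]) in the following form.

**Proposition 1.** There exist $\lambda>0$, $q\in(0,1)$ and integers $\kappa_i\ge0$ with $\Lambda_i(\kappa_i-1)\le\lambda\le\Lambda_i(\kappa_i)$, together with a threshold law for each agent, such that:

- The threshold of agent $i$ is either *fixed* at $\kappa_i$, or *randomized*, equal to $\kappa_i$ with probability $q$ and to $\kappa_i+1$ otherwise. Randomization requires $\lambda=\Lambda_i(\kappa_i)$. Thresholds are drawn independently, initially and after each delivery.
- With $\mu_i:=1+s\,\mathbb E[\text{threshold of }i]$, we have $\sum_i1/\mu_i=\mathcal C$.

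For any such choice, attempting exactly the agents whose ages have reached their current thresholds solves Problem 2. Moreover, every policy satisfies
$$J(\gamma)-J_R\ge\frac\lambda N\Big(\mathcal C-\Big\langle\sum_i\zeta^i\Big\rangle\Big).\tag{1}$$

Let $T-1$ be the largest threshold that can be drawn. Agents with the same threshold law form a *class*, and there are $m\le2T$ nonempty classes. Class $\phi$ has $N_\phi$ agents, a common value $\mu_\phi\in[1,T]$, and load $\nu_\phi:=N_\phi/\mu_\phi$. Thus $\sum_\phi\nu_\phi=\mathcal C$.

Assumption 1 gives $T=\mathcal O(1)$ and $\lambda\ge1/M$. Indeed, the increments of $c_i$ are at least $c_i(1)$, so
$$\Lambda_i(\kappa)-\Lambda_i(\kappa-1)=s(1+s\kappa)\big(v_i(\kappa+1)-v_i(\kappa)\big)\ge1/M.$$
Some agent has $\mu_i\le1/\alpha$, which gives $\lambda\le\Lambda_i(\kappa_i)=\mathcal O(1)$ and hence $\kappa_j\le M\lambda=\mathcal O(1)$ for every $j$. Some agent has $\mu_i>1$, which gives $\lambda\ge\Lambda_i(0)\ge1/M$.

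### B. Tie-Breaking Rules

An agent is *pending* if its age is at least its current threshold. Let $R_k$ be the number of pending agents. A *tie-breaking rule* causally selects $S_k:=\min(R_k,\mathcal C)$ of them for an attempt, and the rest are *blocked*. The backlog and the idle capacity are
$$Q_k:=R_k-S_k,\qquad I_k:=\mathcal C-S_k .$$
Note that $Q_kI_k=0$. A superscript $\phi$ restricts a count to class $\phi$.

MATB-P selects the pending agents of largest age, with equal ages resolved arbitrarily. To define the competing rules, let the *cohort* of slot $k$ be the agents whose current request begins in slot $k$. Cohort $0$ consists of all initially pending agents.

**Definition 1.** A rule is *blind* if it first decides how many pending members of each cohort to attempt, and then samples them uniformly, independently across cohorts. The numbers may be random and depend on the whole history.

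Uniform sampling from all pending agents [2] is blind. So is the *maximum-overdue tie-breaking protocol* (MOTB-P), which serves cohorts from oldest to newest and samples uniformly from the one that does not fit. Apart from cohort $0$, it ranks agents by age minus threshold.

## III. Backlog under Blind Tie-Breaking

We start with an identity that holds for every rule. Assign to each attempt a *gap* $G$, the time until that agent is next pending. Thus $G=1$ after an erasure, and $G=\kappa+1$ after a delivery with new threshold $\kappa$. In class $\phi$ the gap has mean $\mu_\phi$. Hence $g_\phi(j):=\mathbb P(G>j)/\mu_\phi$ is a probability vector on $\{0,\dots,T-1\}$.

**Lemma 1.** For every rule and every $k\ge T$,
$$N_\phi=Q^\phi_k+\mu_\phi(g_\phi*S^\phi)_k+\xi^\phi_k,\qquad \mathbb E[\xi^\phi_k]=0,\quad\mathbb E[(\xi^\phi_k)^2]\le N_\phi .\tag{2}$$
The same holds with a single agent in place of a class.

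*Proof.* An agent that is not blocked in slot $k$ corresponds to exactly one attempt, made in a slot $k-j$ with $0\le j<T$, whose gap exceeds $j$. Conversely, each such attempt gives such an agent. Let $\xi^\phi_k$ be the sum of $\mathbf 1_{\{G>j\}}-\mathbb P(G>j)$ over all attempts of the class in these slots. The terms are martingale differences. The mean is therefore zero, and the variance is at most $\mu_\phi\mathbb E[(g_\phi*S^\phi)_k]$. Taking expectations in the identity bounds this by $N_\phi$. ∎

Set $b:=1$ for uniform sampling, $b:=2$ for MOTB-P, and $b:=\sqrt{2N}$ for any other blind rule. The next lemma says that the backlog of a blind rule can only drain slowly on average.

**Lemma 2.** Under a blind rule, $\nabla_k:=(Q_{k-1}-Q_k)^+$ satisfies $\|\nabla\|^2\le6bm\,\mathcal C$.

The proof is in Appendix I. It uses a relative entropy that measures how unevenly the requests of each class are spread over time. Draining a backlog lowers this entropy, while blind selection and channel noise can restore only $\mathcal O(bm)$ per slot. We now show that a large backlog must drain quickly, and is therefore rare.

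**Theorem 1.** For the thresholds of Proposition 1, every blind rule satisfies, from any initial ages,
$$\|Q\|\le10\,T\sqrt{b\,m^3\,\mathcal C}.$$

*Proof.* Let $g$ be the convolution of all the $g_\phi$, and let $g_{-\phi}$ omit the factor $g_\phi$. These are probability vectors on $\{0,\dots,L-1\}$, where $L:=mT$. Divide (2) by $\mu_\phi$, convolve with $g_{-\phi}$, and sum over $\phi$. For large $k$, this gives
$$(g*I)_k=\sum_\phi\frac{(g_{-\phi}*Q^\phi)_k}{\mu_\phi}+\eta_k,\qquad \|\eta\|\le\sum_\phi\frac{\sqrt{N_\phi}}{\mu_\phi}\le\sqrt{m\mathcal C}.\tag{3}$$

Suppose $Q_k>0$ throughout $[t,t+3L]$. Then $I_k=0$ there, so the left side of (3) vanishes for $t+L\le k<t+3L$. Sum (3) over these $k$. Each $Q^\phi_u$ with $t+L\le u<t+2L$ receives total weight $1/\mu_\phi\ge1/T$, and all other weights are nonnegative. Hence
$$\min_{t\le k\le t+3L}Q_k\le\frac TL\sum_{k=t+L}^{t+3L-1}|\eta_k|.$$
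This inequality is trivial if $Q$ vanishes somewhere in the interval, so it holds for all large $t$. Further, $Q_t$ exceeds this minimum by at most $\sum_{k=t+1}^{t+3L}\nabla_k$. By Lemma 2,
$$\|Q\|\le2T\sqrt{m\mathcal C}+3mT\sqrt{6bm\mathcal C}\le10T\sqrt{bm^3\mathcal C}.\qquad∎$$

**Remark 1.** Under Assumption 1, every blind rule blocks on average a fraction $\mathcal O(N^{-1/4})$ of the agents. Bounding the cost also requires control of how long an individual agent waits, which we address next.

## IV. Tail-Bound Analysis and Optimality Gaps

**Lemma 3.** Under Assumption 1, every rule $\gamma$ satisfies
$$J(\gamma)-J_R\le\frac{\mathcal O(1)}N\Big\langle\sum_{i\text{ blocked}}r^{\tau^i}\Big\rangle.\tag{4}$$
For MOTB-P and MATB-P, the right side is $\mathcal O(\|Q\|/N+y^{\mathcal C})$, where $y<1$ depends only on $r$ and $\bar p$.

**Theorem 2.** Suppose that Assumption 1 holds. For all $p\in[0,\bar p]$ and all initial ages:

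1. MOTB-P satisfies $J-J^*\le J-J_R=\mathcal O(N^{-1/2})$.
2. If $r^\theta\big(1-\alpha(1-\bar p)\big)<1$ for some $\theta\in(1,2]$, then uniform sampling satisfies $J-J_R=\mathcal O(N^{1/\theta-1})$, with a constant that also depends on $\theta$.

Both results are proved in Appendix II. MATB-P is not blind, because it favors the larger thresholds within a cohort. It succeeds on an erasure channel for a different reason. The classes with the largest thresholds are rarely blocked, so erasures spread their requests evenly over time. They then leave a nearly constant capacity to the remaining classes, and the argument can be repeated.

**Theorem 3.** Suppose that Assumption 1 holds and $p>0$. From any initial ages, MATB-P satisfies
$$\|Q\|=\mathcal O(\sqrt N),\qquad J-J^*\le J-J_R=\mathcal O(N^{-1/2}),$$
with constants that also depend on $p$.

The proof is in Appendix III. The following converse is proved in Appendix IV.

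**Proposition 2.** Under Assumption 1, every tie-breaking rule satisfies
$$J-J_R\ge\frac{\lambda}{3(T+2)N}\Big(\frac{p(1-\alpha)\sqrt N}{T}-1\Big).$$

**Remark 2.** For fixed $p>0$, both MATB-P and MOTB-P thus have $J-J_R=\Theta(N^{-1/2})$. This rules out the exponential convergence to the relaxed cost on which the argument for [1, Theorem 4] rests. Proposition 2 concerns the gap to $J_R$, and we do not determine $J^*-J_R$.

## V. Phase Locking on Reliable Networks

We now show that Theorem 3 fails at $p=0$, even when all agents start with fresh information and the relaxed policy randomizes.

**Theorem 4.** Let $p=0$, and fix an integer $j\ge2$, a real $A\ge1$, and a rational $q\in(0,1)$. There are two scalar types, with system coefficients $1$ and $A$, fixed population proportions, and a ratio $\alpha$ with $\lfloor1/\alpha\rfloor=j$, such that MATB-P started from zero ages satisfies
$$J\ge\max\Big\{\frac{j^2}{12},\frac{A^{2j-2}}4\Big\}J_R$$
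for every $N$ compatible with these proportions and this ratio. On the same instances, $J^*/J_R\to1$ as $N\to\infty$.

*Proof.* At $p=0$ we have $\Lambda(\kappa)=(\kappa+1)c(\kappa+1)-\sum_{\tau\le\kappa}c(\tau)$.

Take $j\mathcal C$ *slow* agents with coefficient $1$ and noise variance $1$, so that $c_{\rm slow}(\tau)=\tau^2$. Choose $\lambda$ strictly between $\Lambda_{\rm slow}(2j-2)$ and $\Lambda_{\rm slow}(2j-1)$. Their threshold is $2j-1$, and their load is $\mathcal C/2$.

Take $(2-q)\mathcal C/2$ *fast* agents with coefficient $A$ and noise variance $\lambda$. Then $\Lambda_{\rm fast}(0)=\lambda$. Randomizing between thresholds $0$ and $1$ gives $\mu=2-q$ and load $\mathcal C/2$. Proposition 1 therefore applies, and $j<N/\mathcal C<j+1$. Since $\sum_{\tau\le n}\tau^2\le n^3-\sum_{\tau<n}\tau^2=\Lambda_{\rm slow}(n-1)$, we have
$$NJ_R=\frac{\mathcal C}2\sum_{\tau\le2j-1}\tau^2+\frac{\mathcal C}2(1-q)\lambda\le\lambda\mathcal C.$$

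Now run MATB-P. There are fewer than $\mathcal C$ fast agents. After any slot with no pending slow agent, their ages are therefore at most $1$. All slow agents become pending in slot $2j-1$. In that slot and the next $j-1$, the fast ages are at most $j<2j-1$. The slow agents thus occupy these $j$ slots completely, in batches of $\mathcal C$. Each batch becomes pending again $2j$ slots after its delivery and has priority for the same reason, so the pattern repeats forever.

In each period of $2j$ slots, every fast agent is consequently left unserved for $j$ consecutive slots. There are at least $\mathcal C/2$ fast agents, so
$$NJ\ge\frac{\mathcal C}{4j}\sum_{\tau=1}^jc_{\rm fast}(\tau).$$
The bounds $c_{\rm fast}(\tau)\ge\lambda\tau^2$ and $c_{\rm fast}(j)\ge\lambda jA^{2j-2}$ give the stated factor. Finally, $J_R>0$ does not depend on $N$, so Theorem 2 gives $J^*/J_R\to1$. ∎

**Remark 3.** The loss can be of order $\alpha^{-2}$ for random-walk plants, and exponential in $1/\alpha$ for unstable ones. The ages remain bounded in these examples. A uniform bound on the ages, such as [1, Proposition 2], therefore does not imply asymptotic optimality.

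## VI. An Illustrative Example

One might try to repair MATB-P by ranking the pending agents by their costs or their Whittle indices. Call a tie-breaking rule a *strict priority rule* if it follows a fixed strict total order on the pairs (type, age). The order may depend on all the problem data.

Let $p=0$, $N=5n$ and $\mathcal C=2n$, with all plants scalar and $A_i=1$. Type 1 has $2n$ agents with cost $3\tau^2$, and type 2 has $3n$ agents with cost $\tau^2$. Any $\lambda\in(7,21)$ gives thresholds $1$ and $2$, and each type has load $n$. Initially, all type-1 agents have age $1$. Of the type-2 agents, $2n$ have age $2$ and $n$ have age $0$.

**Proposition 3.** For every $n$, this instance has $J^*=J_R=1.6$, whereas every strict priority rule has $J\ge2.7$.

*Proof.* The table lists the numbers of type-1 and type-2 agents served in each slot. The only comparison a priority rule ever makes is between (type 1, age 1) and (type 2, age 2), so it follows one of the first two rows.

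| Resolution of the tie | Slot 0 | Slot 1 | Slot 2 | Slot 3 | Update periods | $J$ |
|---|---|---|---|---|---|---|
| Type 2 first | $(0,2n)$ | $(2n,0)$ | $(0,n)$ | $(0,2n)$ | 3 and 3 | 3 |
| Type 1 first | $(2n,0)$ | $(0,2n)$ | $(2n,0)$ | $(0,n)$ | 2 and 4 | 2.7 |
| Even split | $(n,n)$ | $(n,n)$ | $(n,n)$ | $(n,n)$ | 2 and 3 | 1.6 |

The first row returns to the initial ages after three slots, and the second after four. In the third row nobody is blocked after slot $0$, so it attains $J_R$. The costs follow because an agent with update period $P$ has average cost $P^{-1}\sum_{\tau<P}c_i(\tau)$. ∎

Both priority orders leave capacity idle in one slot of every cycle and block a fixed fraction of the population in another. By Theorem 1, no blind rule can sustain such a cycle for large $n$.

## VII. Conclusion

We have shown that the tie-breaking rule can determine whether a truncated threshold policy is asymptotically optimal. Under Assumption 1, MATB-P is asymptotically optimal for every fixed positive erasure probability, but it can lose an unbounded factor on a reliable channel. Ranking by overdue time, with uniformly random ties, gives a gap of $\mathcal O(N^{-1/2})$ in both cases. Our proofs use a common erasure probability, and agent-dependent channels are not covered.

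## Appendix I: Proof of Lemma 2

For $w>0$, let $F_w(x):=x\log(x/w)-x+w\ge0$, with $0\log0=0$. The log-sum inequality gives
$$F_{w+w'}(x+x')\le F_w(x)+F_{w'}(x').\tag{5}$$
If $X\sim\mathrm{Bin}(n,\theta)$ with $0<\theta<1$, then
$$\mathbb E\big[F_{\theta w}(X)+F_{(1-\theta)w}(n-X)\big]\le F_w(n)+1.\tag{6}$$
Indeed, for $n\ge1$ the bracket exceeds $F_w(n)$ by $n\,\mathrm{KL}(X/n\,\|\,\theta)$. Since $\mathrm{KL}\le\chi^2$, this is at most $(X-n\theta)^2/(n\theta(1-\theta))$.

For a set $\mathcal X$ of $n$ agents with class counts $n_\phi$, define $h(\mathcal X):=\sum_\phi n_\phi\log\frac{n_\phi\mathcal C}{n\nu_\phi}$, with $h(\emptyset):=0$. Then
$$\sum_\phi F_{s\nu_\phi}(n_\phi)=F_{s\mathcal C}(n)+h(\mathcal X).\tag{7}$$
Let $\mathcal A_k$ be the cohort of slot $k$, and $\mathcal D_k$ the set of agents delivered in slot $k$. Denote their sizes by $a_k$ and $d_k$.

*Step 1: Merging and splitting.* Partition $\mathcal X$ into nonempty sets $\mathcal Y,\mathcal Y'$ of sizes $j$ and $n-j$. If $x,y,y'$ are the class frequencies in the three sets, then
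$$h(\mathcal Y)+h(\mathcal Y')-h(\mathcal X)=j\,\mathrm{KL}(y\|x)+(n-j)\,\mathrm{KL}(y'\|x)\ge0.$$
Thus merging sets cannot increase the total of $h$. If $\mathcal Y$ is a uniformly random $j$-subset, its class-$\phi$ count has variance $j(n-j)x_\phi(1-x_\phi)/(n-1)$. Using $\mathrm{KL}\le\chi^2$, the expected increase from the split is at most
$$\frac n{n-1}\sum_{\phi:\,x_\phi>0}(1-x_\phi)\le2(m-1).$$

*Step 2: From requests to deliveries.* We keep the pending agents partitioned into groups. Each cohort enters as a new group. In each slot, the delivered members are split off from their groups and merged into $\mathcal D_k$. A split is *proper* if both parts are nonempty. Before the deliveries, we also merge groups as follows.

- For uniform sampling, merge all groups. There is at most one proper split per slot.
- For MOTB-P, merge all groups that are attempted in full. The merged group consists of the oldest cohorts and has at most $\mathcal C$ members, so it is attempted in full in later slots too. At most one other group receives attempts, so there are at most two proper splits per slot.
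- For any other blind rule, merge nothing. Suppose cohort $t$ is properly split $j_t$ times before slot $K$. In those slots it has at least $j_t,j_t-1,\dots,1$ pending members. Hence $\sum_{t<K}j_t^2/2\le NK$, and the Cauchy–Schwarz inequality gives $\sum_{t<K}j_t\le K\sqrt{2N}$.

In every case there are at most $bK$ proper splits in the first $K$ slots. Given the past and its own size, the delivered part of each group is a uniformly random subset. The total of $h$ over the pending groups is bounded for fixed $N$. Telescoping this total and using Step 1 gives
$$\langle h(\mathcal D)-h(\mathcal A)\rangle\le2(m-1)b.\tag{8}$$

*Step 3: From deliveries to requests.* A class with fixed threshold $\kappa$ has $a^\phi_{k+\kappa+1}=d^\phi_k$ for large $k$. For a randomized class, write $d^\phi_k=d'_k+d''_k$, where $d'_k\sim\mathrm{Bin}(d^\phi_k,q)$ counts the agents that draw the lower threshold $\kappa$. Then $a^\phi_{k+\kappa+1}=d'_k+d''_{k-1}$, so (5) gives
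$$F_{s\nu_\phi}(a^\phi_{k+\kappa+1})\le F_{qs\nu_\phi}(d'_k)+F_{(1-q)s\nu_\phi}(d''_{k-1}).$$
Using (6), we get $\langle F_{s\nu_\phi}(a^\phi)-F_{s\nu_\phi}(d^\phi)\rangle\le1$ for both kinds of class. Summing over classes and applying (7) and (8) yields
$$\langle F_{s\mathcal C}(a)-F_{s\mathcal C}(d)\rangle\le2(m-1)b+m.\tag{9}$$

*Step 4: Dissipation.* Let $e_k:=a_k+S_{k-1}-d_{k-1}$, so that $R_k=Q_{k-1}+e_k$. For $p>0$, (5) gives
$$F_{\mathcal C}(e_{k+1})\le F_{s\mathcal C}(a_{k+1})+F_{p\mathcal C}(S_k-d_k).$$
Given $S_k$, we have $d_k\sim\mathrm{Bin}(S_k,s)$. Hence (6) and (9) imply
$$\langle F_{\mathcal C}(e)-F_{\mathcal C}(S)\rangle\le2(m-1)b+m+1\le3bm.\tag{10}$$
For $p=0$, we have $e=a$ and $S=d$, and (10) follows directly from (9).

Finally, $Q_{k-1}-Q_k=S_k-e_k$. If $e_k\ge\mathcal C$, then $S_k=\mathcal C$, so $\nabla_k=0$ and $F_{\mathcal C}(S_k)=0$. Otherwise $e_k\le S_k\le\mathcal C$. On $(0,\mathcal C]$, the function $F_{\mathcal C}$ is decreasing and has second derivative at least $1/\mathcal C$. In both cases,
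$$F_{\mathcal C}(e_k)-F_{\mathcal C}(S_k)\ge\nabla_k^2/(2\mathcal C).$$
Together with (10), this proves the lemma. ∎

## Appendix II: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* For an agent with age $\tau_k$ and current threshold $\kappa$, define
$$\Phi_k:=\sum_{\tau=\tau_k}^{\kappa-1}c_i(\tau)+v_i(\max\{\tau_k,\kappa\})\ge0.$$
Let $\bar H_i$ be the mean of $H_i$ under the threshold law. Since $v_i(\tau)=c_i(\tau)+pv_i(\tau+1)$, the conditional mean of $c_i(\tau_k)+\Phi_{k+1}-\Phi_k$ equals

- $0$ if the agent is not pending,
- $s\bar H_i$ if it is attempted, and
- $sv_i(\tau_k+1)$ if it is blocked.

Lemma 1 for this agent gives $\langle\zeta^i\rangle\le1/\mu_i$, and its relaxed cost is $s\bar H_i/\mu_i$. Also, $v_i(\tau+1)\le Mr^{\tau+1}/(1-\bar pr)$. Summing over slots and agents proves (4).

Now consider MOTB-P or MATB-P. Suppose that agent $i$ is blocked in slot $k$ with age at least $T-1+\delta$, where $1\le\delta\le k$. It has been pending since slot $k-\delta$. Consider the agents ranked at least as high as $i$, by cohort or by age respectively. During $[k-\delta,k]$, this set consists of pending agents and gains no members. In slot $k$ it has more than $\mathcal C$ members. It therefore received all $\delta\mathcal C$ attempts of the preceding $\delta$ slots. Each success removed a member, so fewer than $N$ of these attempts succeeded.

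Choose $\vartheta\in(0,1)$ with $y:=\bar p+(1-\bar p)\vartheta<1/r$, and an integer $\delta_0$ with $y^{\delta_0}\le\vartheta^{1/\alpha}$. The probability that such an agent exists is at most
$$\mathbb P\big(\mathrm{Bin}(\delta\mathcal C,s)\le N\big)\le\vartheta^{-N}(p+s\vartheta)^{\delta\mathcal C}\le y^{(\delta-\delta_0)\mathcal C}.$$

Blocked agents of age at most $T-1+\delta_0$ contribute $\mathcal O(Q_k)$ to the sum in (4). Those with larger ages, up to $T-1+k$, contribute in expectation at most
$$\mathcal O(N)\sum_{j\ge1}(ry^{\mathcal C})^j=\mathcal O(Ny^{\mathcal C}).$$
Any remaining age is at most $\max_i\tau^i_0+k$. By the bound with $\delta=k$, the expected contribution of these ages vanishes as $k\to\infty$. ∎

*Proof of Theorem 2.* Part 1 follows from Lemma 3 and Theorem 1, since $b=2$ and $m\le2T=\mathcal O(1)$.

For part 2, a pending agent is delivered with conditional probability at least $\alpha(1-\bar p)$. Hence $\mathbb P(\tau^i_k\ge T-1+\delta)\le(1-\alpha(1-\bar p))^\delta$ for $\delta\le k$. Together with $\tau^i_k\le\tau^i_0+k$, this gives $\langle r^{\theta\tau^i}\rangle=\mathcal O(1)$. Given the past, the agent is blocked with probability at most $B_k:=\min(1,Q_k/\mathcal C)$. The exponent conjugate to $\theta$ is at least $2$, so Hölder's inequality and Theorem 1 give
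$$\langle r^{\tau^i}B\rangle\le\mathcal O(1)\langle B^2\rangle^{1-1/\theta}=\mathcal O(N^{1/\theta-1}).$$
Substituting in (4) completes the proof. ∎

## Appendix III: Proof of Theorem 3

Constants may now depend on $p$. We write $X_k\lesssim Y_k$ if $X_k\le Y_k+\varepsilon_k$ for a nonnegative process with $\|\varepsilon\|=\mathcal O(\sqrt N)$, and $X_k\approx Y_k$ if both directions hold. Such an inequality may be asserted only on a specified event. These error processes are closed under sums of $\mathcal O(1)$ terms, time shifts, and convolution with a fixed summable sequence. In any slot, the number of attempts from given classes that have a given outcome is $\approx$ its conditional mean, because its conditional variance is at most $N$.

The *level* of a class is its smallest possible threshold. We prove the following by descending induction on $\ell=T-1,\dots,0$:

> The number of blocked agents of age at least $\ell$ is $\approx0$, and $S^\phi_k\approx\nu_\phi$ for every class of level at least $\ell$.

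The case $\ell=0$ gives $\|Q\|=\mathcal O(\sqrt N)$, and Lemma 3 then proves the theorem.

Fix $\ell$. Classes of level above $\ell$ satisfy $Q^\phi_k\approx0$ and $S^\phi_k\approx\nu_\phi$ by the induction hypothesis; there are none when $\ell=T-1$. Call the other classes *lower*. Let $N'$, $\mathcal C'$ and $S'_k$ be their total size, load and number of attempts. The capacity limit gives $S'_k\lesssim\mathcal C'$.

Let $\nu$ and $x_k$ be the load and the number of attempts of the randomized class of level $\ell$. Both are zero if there is no such class. Put $\beta:=s(1-q)$. This class has $(1+s\ell+\beta)\nu$ members, and every other lower class has $\mu_\phi\le1+s\ell$. Therefore
$$N'\le(1+s\ell)\mathcal C'+\beta\nu.\tag{11}$$

Let $Y_k$ count the lower agents of age at least $\ell$ that are not attempted in slot $k$. Let $Z_k$ count those among them that are not pending. The latter have age $\ell$ and threshold $\ell+1$, so $Z_k\approx\beta x_{k-\ell-1}$. The difference $Y_k-Z_k$ counts the blocked lower agents of age at least $\ell$.

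*Step 1: A bound on $Y_k$.* Call a slot *congested* if some agent of age at least $\ell$ is blocked. In such a slot, MATB-P makes $\mathcal C$ attempts, all to agents of age at least $\ell$. In particular, $S'_k\approx\mathcal C'$ in congested slots. We make three observations.

(a) If slot $k$ is not congested, then $Y_k=Z_k\approx\beta x_{k-\ell-1}$.

(b) If slot $k$ is congested, there are $Y_k+S'_k$ lower agents of age at least $\ell$. Each was delivered in slot $k-\ell-1$, or was counted in $Y_{k-1}$, or had an erasure in slot $k-1$. Thus
$$Y_k+S'_k\lesssim sS'_{k-\ell-1}+Y_{k-1}+pS'_{k-1}\lesssim Y_{k-1}+\mathcal C',$$
which gives $Y_k\lesssim Y_{k-1}$.

(c) Suppose that slots $k-\ell,\dots,k$ are all congested. A lower agent delivered in one of the slots $k-\ell,\dots,k-1$ has age below $\ell$ from then through slot $k$, and is not attempted again in that time. These agents are therefore distinct, and are not counted in $Y_k+S'_k$. Hence $N'\gtrsim Y_k+(1+s\ell)\mathcal C'$, and (11) gives $Y_k\lesssim\beta\nu$.

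If (c) does not apply, use (a) at the last uncongested slot and (b) afterwards. In all cases,
$$Y_k\lesssim\beta\max\{\nu,x_{k-\ell-1},\dots,x_{k-2\ell-1}\}.\tag{12}$$

*Step 2: The randomized class.* We show that $x_k\approx\nu$, which is trivial if the class is absent. A pending member has just reached age $\ell$ with threshold $\ell$, or was counted in $Y_{k-1}$, or had an erasure in slot $k-1$. Thus
$$x_k\lesssim qs\,x_{k-\ell-1}+Y_{k-1}+px_{k-1}.$$
Put $z_k:=(x_k-\nu)^+$. Since $qs+\beta=s$, (12) gives
$$z_k\lesssim pz_{k-1}+s\max_{1\le u\le2\ell+2}z_{k-u}.$$
Let $n:=3\ell+2$. Iterating this inequality gives, for each $0\le j\le\ell+1$,
$$z_k\lesssim p^jz_{k-j}+(1-p^j)\max_{1\le u\le n}z_{k-u}.$$
By (2), a convex combination of $x_k,\dots,x_{k-\ell-1}$ is $\lesssim\nu$. Hence $\min_{0\le j\le\ell+1}z_{k-j}\approx0$. Choosing a minimizing $j$, we obtain an error process $\varepsilon$ with
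$$z_k\le\sigma\max_{1\le u\le n}z_{k-u}+\varepsilon_k,\qquad\sigma:=1-p^{\ell+1}<1.$$
Follow the maximizing indices backwards. Each step moves at most $n$ slots and contributes a factor $\sigma$. Thus $z_k\le\sum_{j=0}^k\sigma^{j/n}\varepsilon_{k-j}+o(1)$ as $k\to\infty$. It follows that $x_k\lesssim\nu$, and then $Y_k\lesssim\beta\nu$ by (12).

For the reverse bound, each member of the class has age below $\ell$, or is attempted, or is counted in $Y_k$. Therefore
$$(1+s\ell+\beta)\nu\lesssim s\sum_{j=1}^\ell x_{k-j}+x_k+Y_k\lesssim s\ell\nu+x_k+\beta\nu,$$
which gives $x_k\gtrsim\nu$.

*Step 3: Closing the induction.* We now have $Y_k\lesssim\beta\nu\approx Z_k$. With the induction hypothesis, this shows that the number of blocked agents of age at least $\ell$ is $\approx0$.

It remains to treat the class $\phi$ with fixed threshold $\ell$, if there is one. It has $Q^\phi_k\approx0$, so (2) gives $(g_\phi*S^\phi)_k\approx\nu_\phi$. Its generating polynomial is
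$$\sum_jg_\phi(j)w^j=\frac{1-pw-sw^{\ell+1}}{\mu_\phi(1-w)}.$$
Since $p>0$, the numerator vanishes in the closed unit disc only at $w=1$, where the polynomial equals $1$. The reciprocal therefore has geometrically decaying Taylor coefficients. Convolving with them gives $S^\phi_k\approx\nu_\phi$, which completes the induction. ∎

## Appendix IV: Proof of Proposition 2

Condition on the history, including the thresholds already drawn and the selection in slot $k$. Then $R_{k+1}$ is a constant plus the number $X$ of attempts in slot $k$ with gap $1$. This number is a sum of independent Bernoulli variables. In class $\phi$, we have $\mathbb P(G=1)\ge p$ and $\mathbb P(G>1)\ge(\mu_\phi-1)/T$. The variance $V_k$ of $X$ thus satisfies
$$N\ge V_k\ge\frac pT\sum_\phi(\mu_\phi-1)S^\phi_k.$$

Let $\Delta$ be the difference of two independent copies of $X$. Then $\mathbb E\Delta^2=2V_k$ and $\mathbb E\Delta^4\le12V_k^2+2V_k$. If $V_k\ge1$, Hölder's inequality gives, for every real $x$,
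$$\mathbb E|X-x|\ge\tfrac12\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{2(\mathbb E\Delta^4)^{1/2}}\ge\frac{\sqrt{V_k}}3.$$
Since $|R_{k+1}-\mathcal C|=Q_{k+1}+I_{k+1}$, the conditional mean of this sum is at least $(V_k/\sqrt N-1)/3$. This also holds trivially when $V_k<1$.

Let a bar denote the expected average over the first $K$ slots. Up to terms that vanish as $K\to\infty$, (2) gives
$$\sum_\phi\mu_\phi\bar S^\phi=N-\bar Q,\qquad\bar I=\sum_\phi\bar Q^\phi/\mu_\phi\ge\bar Q/T.$$
With the same convention, we conclude that
$$(T+1)\bar I\ge\bar Q+\bar I\ge\frac13\Big(\frac{p(N-\mathcal C-\bar Q)}{T\sqrt N}-1\Big)\ge\frac13\Big(\frac{p(1-\alpha)\sqrt N}T-1\Big)-\bar I.$$
Since $\mathcal C-\langle S\rangle=\liminf_K\bar I$, the proposition follows from (1). ∎
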